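# Partially Frozen Two-Layer Networks at Unit Scale Contain Strong Lottery Tickets Only Below Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong lottery ticket (SLT) is a subnetwork of a random network that approximates a target without training. Otsuka et al. (2025) shrink the mask describing such a ticket by *freezing* the source: each weight is pruned in advance, locked into the ticket, or left free. Their existence theorem leaves the first two layers unfrozen. We show that this exception cannot be dropped, by determining the error of the best subnetwork of a two-layer ReLU network frozen in both layers.

Take $n$ hidden neurons with $U[-1,1]$ weights, a fixed input dimension $d\ge3$, a fixed pruning ratio, a locking ratio bounded away from zero, and a free ratio $s$. For every fixed two-layer target, the best $L^2$ error on the sphere has order
$$\sqrt n\,\max\{1,s^2n\}^{-3/(2(d-1))}.$$
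The same holds for $d=2$ up to logarithms. Hence no width yields arbitrarily accurate tickets for a nonzero target when $d\ge4$, and the error diverges with the width when $d\ge5$.

We also treat Kaiming scaling, with Gaussian inputs, constant ratios and large $d$. At width $d^A$ with $A\ge1$, the best error for a linear target of norm at most one has order $A^{-3/4}$. The lower bound persists when the free weights are trained within their initial range.

## 1 Introduction

Pruning a sufficiently large random network can replace training its weights (Ramanujan et al., 2020; Malach et al., 2020). The resulting strong lottery ticket is cheap to store, since a random seed and a binary *supermask* determine it. It is also cheap in width: accuracy $\varepsilon$ requires overparameterization only logarithmic in $1/\varepsilon$ (Pensia et al., 2020), even if the source is randomly pruned first (Gadhikar et al., 2023).

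Otsuka et al. (2025) reduced the storage further by also *locking* random weights, which the ticket must then retain. They proved that logarithmic overparameterization still suffices, provided that the first two layers are not frozen. They left open sharper bounds that would reveal the effect of freezing, and a comparison of its approximation power with that of random pruning.

This paper gives such bounds for the two layers that their theorem excludes. The difficulty is specific to locking. A neuron with locked input and output weights puts a kink into every subnetwork, and the other neurons have slightly different directions, so they can cancel that kink only approximately. Widening the source supplies closer directions, but also more kinks. We determine which effect wins. Our contributions are as follows:

- **Fixed dimension.** For two-layer sources with $U[-1,1]$ weights and a locking ratio bounded away from zero, we find the order of the best error in both the width and the free ratio, with a logarithmic gap only for $d=2$. The critical dimension is four. Below it, the threshold for the supermask size is $n^{(d+2)/6+o(1)}$ bits.
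- **High dimension.** For Kaiming scaling, Gaussian inputs, constant ratios and $d\le n\le e^{c_0d}$, we find the order of the best error for linear targets of norm at most one. The lower bound holds for every target, even if the free weights are trained within their initial range.
- **First layer alone.** In the same high-dimensional setting, freezing only the first layer already makes the required width polynomial in $1/\varepsilon$, even with arbitrary real output weights.

## 2 Preliminaries

This section recalls the existence results that we delimit and the closest known lower bounds.

### 2.1 Strong Lottery Tickets in Dense, Sparse, and Frozen Networks

Lueker (1998) showed that the subset sums of $O(\log(1/\varepsilon))$ uniform variables approximate every point of $[-1,1]$ with high probability. Pensia et al. (2020) deduced that a two-layer source of width $O(d\log(d/\varepsilon))$ contains a ticket for a bounded linear function. Burkholz (2022) obtained tickets for depth-$L$ targets in depth-$(L+1)$ sources, and Gadhikar et al. (2023) extended this to randomly pruned sources.

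Otsuka et al. (2025, Lemma 3.2 and Theorem 3.1) extended the subset-sum lemma to locked summands and inserted it into the depth-$(L+1)$ construction. That construction starts by pruning each first-layer neuron down to at most one input. Locking forbids this step, and their theorem exempts the first two layers. We study the case $L=1$ with the exemption removed.

### 2.2 Lower Bounds for Restricted Networks

Random feature models cannot efficiently approximate certain nonlinear targets (Yehudai and Shamir, 2019; Hsu et al., 2021). At polynomial width they capture only low-degree polynomials (Ghorbani et al., 2021). Ferré et al. (2026) proved that pruning whole neurons requires width $\Omega(1/\varepsilon)$ to approximate one ReLU. These bounds treat the hidden weights as fixed. Ours allow the input weights of neurons to be pruned, and they apply even to linear targets. He et al. (2026) give approximation upper bounds when whole neurons are frozen and all output weights are trained. Unwanted neurons can be switched off in that model.

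Several ingredients of our proofs have earlier sources:

- The exponent $3/(2(d-1))$, lower bounds through spherical harmonics, and cancellation within small cells come from the approximation of zonoids and shallow networks (Bourgain et al., 1989; Matoušek, 1996; Bach, 2017a; Siegel and Xu, 2024).
- Balancing random points across a hierarchy of cells is familiar from optimal matching (Ajtai et al., 1984).
- Our high-dimensional upper bound adapts Maurey's sampling argument and the spectral view of random features in Bach (2017b).

## 3 Strong Lottery Tickets in Two-Layer Frozen Networks

We first define the model and then state the results. The main proofs are in Appendices A–C.

### 3.1 Freezing Both Layers

**Source network.** Let $\sigma(t)=\max(t,0)$. The source has input weights $w_1,\dots,w_n\in\mathbb R^d$ and output weights $a_1,\dots,a_n$, with all entries independent and uniform on $[-1,1]$. Independently, each weight is *pruned* with probability $p$, *locked* with probability $q$, and *free* with probability $s=1-p-q>0$.

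**Subnetworks.** A subnetwork sets the pruned weights to zero, retains the locked ones, and either retains or zeroes each free one. Its supermask therefore has about $s(d+1)n$ bits. Writing tildes for the resulting weights, it computes
$$g(x)=\sum_{j=1}^n\tilde a_j\,\sigma(\tilde w_j\cdot x).$$
For an input distribution $\nu$ and a deterministic target $f$, let
$$\mathrm{err}_n(f)=\min_g\|g-f\|_{L^2(\nu)},$$
where the minimum is over all subnetworks.

For lower bounds it suffices to consider the zero target.

**Lemma 3.1 (Removing the Target).** For the same ratios $p,q,s$ and every $f\in L^2(\nu)$,
$$\mathbb P\big(\mathrm{err}_n(f)\le\varepsilon\big)^2\le\mathbb P\big(\mathrm{err}_{2n}(0)\le2\varepsilon\big).$$

*Proof.* Take two independent sources, negate the output weights of the second, and place them side by side. This is a source of width $2n$. If both original sources have subnetworks within $\varepsilon$ of $f$, it has one within $2\varepsilon$ of zero. ∎

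### 3.2 SLT Existence in Fixed Dimension

Fix $d\ge2$, $p\in[0,1)$ and $q_0>0$. The ratios $q\ge q_0$ and $s$ may vary with $n$. Assume that $\nu$ has bounded support and that, for some open spherical cap $\Omega$ and some $c>0$,
$$\|h\|_{L^2(\nu)}\ge c\|h\|_{L^2(\Omega)}\quad\text{for every continuous, positively homogeneous }h.\tag{1}$$
The uniform distribution on the sphere, or on a bounded open set, satisfies this. So does the uniform distribution on $U\times\{1\}$ for bounded open $U\subset\mathbb R^{d-1}$. Hidden biases are thus covered by counting them as an input coordinate.

Put
$$M=\max\{1,s^2n\},\qquad R=\sqrt n\,M^{-3/(2(d-1))}.$$
Constants in this subsection may depend on $d,p,q_0,\nu$, but not on $n$ or $s$.

**Theorem 3.1 (Error Forced by Locking).** For every $\delta>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $f\in L^2(\nu)$,
$$\mathbb P\big(\mathrm{err}_n(f)\ge cR\big)\ge1-\delta.$$

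**Theorem 3.2 (A Matching Ticket).** Let $f$ be a fixed bias-free two-layer ReLU network, for example a linear function. For $n\ge2$,
$$\mathbb E\,\mathrm{err}_n(f)\le\begin{cases}C_f\,R,&d\ge3,\\ C_f\,R\log^3n,&d=2.\end{cases}$$
Moreover, for every $\eta>0$,
$$\mathbb E\min_g\sup_{|x|\le1}|g(x)-f(x)|\le C_{f,\eta}\,n^\eta R.$$

The rate has a simple interpretation. Divide the directions into $M$ cells. The locked output weights in a cell sum to about $\sqrt{n/M}$ in absolute value, while about $sn/M$ free neurons are available to cancel them. These quantities balance at $M=s^2n$. The error $R$ is what remains at finer scales.

**Corollary 3.1 (Critical Dimension).** Under the assumptions of this subsection:

1. Let $d\in\{2,3\}$, let $s\asymp n^{-\alpha}$ with $\alpha\ge0$, and let $f$ be as in Theorem 3.2. Then $\mathrm{err}_n(f)\to0$ in probability if and only if $\alpha<(4-d)/6$. The same holds for the uniform error on the unit ball.
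2. Let $d\ge4$ and let $f\in L^2(\nu)$ be nonzero. Then
$$\lim_{\varepsilon\to0}\ \sup_{n\ge1}\ \mathbb P\big(\mathrm{err}_n(f)\le\varepsilon\big)=0.$$
If $d\ge5$, then also $\mathrm{err}_n(f)\to\infty$ in probability.

*Proof.* In part 1, $R$ decays polynomially when $\alpha<(4-d)/6$ and is bounded below otherwise. Apply the two theorems. For the uniform lower bound, take $\nu$ uniform on the sphere.

In part 2, $R\ge n^{(d-4)/(2(d-1))}\ge1$, so Theorem 3.1 handles all $n\ge n_0(\delta)$ and gives the divergence. For each smaller $n$ there are finitely many masks. Given a mask and the input weights, $g$ is linear in $a$. Since $f\ne0$, the event $g=f$ has probability zero. Hence $\mathbb P(\mathrm{err}_n(f)\le\varepsilon)\to0$ for each of these finitely many widths. ∎

A ReLU at the output does not restore uniform approximation for $d\ge4$. Let $|v|=1$. If $\sigma(g)$ is uniformly within $\varepsilon<1/2$ of $\sigma(v\cdot x)$ on the sphere, then $g$ is within $\varepsilon$ of $v\cdot x$ on the cap $v\cdot x>1/2$. Corollary 3.1 applies to that cap.

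### 3.3 SLT Existence in High Dimension

Now let $\nu=N(0,I_d)$ and fix $p\ge0$ and $q,s>0$. Constants in this subsection depend only on these ratios. Up to a numerical factor, Kaiming uniform initialization replaces $g$ by $g/\sqrt{nd}$. We therefore define
$$\overline{\mathrm{err}}_n(f)=\min_g\big\|g/\sqrt{nd}-f\big\|_{L^2(\nu)},\qquad\kappa=\frac{\log n}{\log(d/\log n)}.$$

**Theorem 3.3 (Error at Kaiming Scale).** There are $c_0,c,C>0$ such that the following hold whenever $2\le d\le n\le e^{c_0d}$.

1. For every $f\in L^2(\nu)$, we have $\overline{\mathrm{err}}_n(f)\ge c\kappa^{-3/4}$ with probability at least $1-1/n$. This remains true if the free weights may take arbitrary values in $[-1,1]$.
2. For $f(x)=v\cdot x$ with $|v|\le1$, we have $\mathbb E\,\overline{\mathrm{err}}_n(f)\le C\kappa^{-3/4}$.

The last result allows any output weights, so it is independent of scaling.

**Theorem 3.4 (Freezing Only the First Layer).** In the same range of $n$ and $d$, the following holds with probability at least $1-2/n^2$. For all values in $[-1,1]$ of the free input weights and all real output weights,
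$$\|g-x_1\|_{L^2(\nu)}\ge c\,\kappa^{-3/4}\sqrt{d/n}.$$

## 4 Result Analysis

Table 1 summarizes the fixed-dimensional results.

**Table 1:** Two-layer sources at unit scale, under the assumptions of Section 3.2, for a fixed two-layer target.

| Dimension | Best error for constant $s$ | Supermask size at which the error starts to vanish |
|---|---|---|
| $d=2$ | $n^{-1}$, up to a factor $\log^3n$ | $n^{2/3+o(1)}$ bits |
| $d=3$ | $n^{-1/4}$ | $n^{5/6+o(1)}$ bits |
| $d=4$ | constant | none |
| $d\ge5$ | $n^{(d-4)/(2(d-1))}$ | none |

**Locking versus pruning.** Pruning a weight in advance and locking it each save one stored bit, but their effects on approximation are very different. With constant $s$ and no locking, width $O(\log(1/\varepsilon))$ suffices for a bounded linear target in fixed dimension (Gadhikar et al., 2023). With the same $s$ and any fixed positive locking ratio, the width must be polynomial in $1/\varepsilon$ for $d=2,3$. For $d\ge4$ and small $\varepsilon$, no width suffices.

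**Rescaling.** Theorem 3.1 is uniform in $f$, so it also applies to rescaled targets. At Kaiming scale it gives error $\Omega(M^{-3/(2(d-1))})$ in fixed dimension. For large $d$ and $n=d^A$ with $A\ge1$, we have $\kappa\asymp A$. Under the assumptions of Theorem 3.3, a fixed small error $\varepsilon$ for a linear target therefore costs width
$$d^{\Theta(\varepsilon^{-4/3})}.$$

**The first layer.** By Theorem 3.4, error $\varepsilon$ requires $n\ge cd/(\varepsilon^2\log^{3/2}n)$ throughout $d\le n\le e^{c_0d}$, even with a fully trained output layer. This is tight up to the logarithm. Indeed, retaining all free input weights and taking output weights $6\tilde w_{j1}/((1-p)n)$ gives an unbiased estimate of $x_1$ with mean squared error $O(d/n)$.

## 5 Limitations

1) We treat two-layer sources. This shows that the exemption in the theorem of Otsuka et al. cannot be removed in general. It does not contradict that theorem or their experiments, and it does not exclude tickets in deeper sources frozen in every layer.

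2) A factor $\log^3n$ remains for $d=2$, and a factor $n^{o(1)}$ remains for the uniform norm. We do not determine how the constants depend on a vanishing locking ratio.

3) The upper bound in Theorem 3.3 covers only linear targets.

## 6 Conclusion

Locked summands are harmless in a scalar subset sum, because one number can cancel them all. Locked ReLU neurons have to be cancelled direction by direction. For two-layer sources we determined the error that this leaves. At unit scale it cannot vanish in dimension four or more. At Kaiming scale, with Gaussian inputs and constant ratios, it stays bounded below at width $d^A$ for every fixed $A\ge1$. Keeping the first layers unlocked is therefore a substantive condition in the existence theorem for frozen tickets.

## A Proof for the Lower Bound in Fixed Dimension

We construct one test function that correlates with every subnetwork.

Put $D=d-1$ and $\sigma_w(x)=\sigma(w\cdot x)$. Shrink $\Omega$ so that it is disjoint from $-\Omega$, and work in $H=L^2(\Omega)$. Let $X_j=\tilde a_j\sigma_{\tilde w_j}$ if none of the $d+1$ weights of neuron $j$ is free, and let $X_j=0$ otherwise. The $X_j$ are independent, identically distributed and symmetric. Let $\Sigma=\mathbb E[X_1\otimes X_1]$.

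**Lemma A.1 (Spectrum of the Frozen Neurons).** The $i$-th largest eigenvalue of $\Sigma$ is at least $c\,i^{-1-3/D}$.

*Proof.* Let $w$ be uniform on $[-1,1]^d$. Define $J\phi=\mathbb E[\phi(w)\sigma_w]\in H$ for square-integrable $\phi$. All weights of a neuron are locked with probability at least $q_0^{d+1}$, so $\Sigma\succeq\frac13q_0^{d+1}JJ^*$.

Put $\beta=(D+3)/2$ and
$$\mathcal C\psi(x)=\int_{S^D}\sigma(u\cdot x)\psi(u)\,du.$$
This operator multiplies spherical harmonics of even degree $k$ by a number of absolute value $\asymp(1+k)^{-\beta}$ (Bach, 2017a, Appendix D). Thus every smooth even $h$ equals $\mathcal C\psi$ for some $\psi$, depending linearly on $h$, with $\|\psi\|_{L^2}\le C\|h\|_{H^\beta}$. Here $H^\beta$ is the Sobolev space on the sphere.

Choose $i$ disjoint caps of radius $\rho\asymp i^{-1/D}$ in $\Omega$. Place a rescaled smooth bump on each and extend it evenly. Fix an integer $k\ge\beta/2$. Since the supports are disjoint, every $h$ in the span of these functions satisfies
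$$\|(1-\Delta)^kh\|_{L^2}\le C\rho^{-2k}\|h\|_{L^2}.$$
Hölder's inequality on the harmonic expansion gives $\|h\|_{H^\beta}\le C\rho^{-\beta}\|h\|_{L^2(\Omega)}$.

For the corresponding $\psi$, set $\phi(w)=\psi(w/|w|)\mathbf 1[|w|\le1]$. Then $J\phi=c'h$ on $\Omega$ for a constant $c'>0$, and $\|\phi\|\le C\|\psi\|$. Hence $\|J\phi\|\ge c\rho^\beta\|\phi\|$ on an $i$-dimensional space. The min–max principle gives the claim. ∎

**Lemma A.2 (A Projection onto Fine Scales).** For each integer $K\ge1$, put $\tau=K^{-3/D}$. There is a deterministic orthogonal projection $T$ on $H$ such that

- (a) $\|T\sigma_w\|^2\le C\tau$ for all $w\in[-1,1]^d$;
- (b) $\|T\Sigma T\|_{\mathrm{op}}\le C\tau/K$;
- (c) $\mathbb E\|TX_1\|^2\ge c\tau$.

*Proof.* Divide the faces of $[-1,1]^d$ into at most $CK$ cubes $Q$ of side $r\asymp K^{-1/D}$, with centers $u_Q$. Let $V$ be the span of the functions $\mathbf 1[u_Q\cdot x>0]\,x_l$. Its dimension is at most $CK$.

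Suppose $w/|w|_\infty\in Q$. Then $\sigma_w(x)-\mathbf 1[u_Q\cdot x>0]\,w\cdot x$ is bounded by $Cr$ and vanishes unless $|u_Q\cdot x|\le Cr$. This band has measure at most $Cr$, so $\mathrm{dist}(\sigma_w,V)^2\le Cr^3\le C\tau$.

Consequently the compression of $\Sigma$ to $V^\perp$ has trace at most $C\tau$. Let $T$ project onto the orthogonal complement of $V$ and of the top $K$ eigenvectors of this compression. This gives (a) and (b).

The kernel of $T$ has dimension at most $CK$. Ky Fan's maximum principle and Lemma A.1 give
$$\mathrm{tr}(T\Sigma T)\ge\sum_{i>CK}c\,i^{-1-3/D}\ge c\tau,$$
which is (c). ∎

**Proof of Theorem 3.1.** Doubling $n$ changes $R$ by a bounded factor, so by Lemma 3.1 we may take $f=0$. Let $K=\lceil AM\rceil$, with $A\ge1$ to be chosen, and let $Z=\sum_jX_j$.

By (c), $\mathbb E\|TZ\|^2\ge2c_1n\tau$ for a constant $c_1>0$. By symmetry, (a) and (b),
$$\mathrm{Var}\|TZ\|^2\le n\,\mathbb E\|TX_1\|^4+2n^2\,\mathbb E\langle TX_1,TX_2\rangle^2\le Cn\tau^2+Cn^2\tau^2/K.$$
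Thus $\|TZ\|^2\ge c_1n\tau$ except with probability $C/n+C/K$.

Let $F$ be the set of neurons with at least one free weight. Write $w_j|_S$ for $w_j$ with the coordinates outside $S$ set to zero. Every subnetwork $g$ satisfies
$$|\langle TZ,g-Z\rangle|\le Y:=\sum_{j\in F}\ \sum_{S\subseteq\{1,\dots,d\}}\big|\langle TZ,\sigma_{w_j|_S}\rangle\big|.$$

Condition on the weights and statuses of a neuron $j\in F$. Then $Z=\sum_{i\ne j}X_i$, and these terms are independent of neuron $j$. By (a) and (b), each inner product above has conditional second moment at most $Cn\tau^2/K$. Since $\mathbb P(j\in F)\le(d+1)s$,
$$\mathbb EY\le Csn\,\tau\sqrt{n/K}\le Cn\tau/\sqrt A.$$
Thus $Y\le c_1n\tau/2$ except with probability $C/\sqrt A$.

On these two events, every subnetwork satisfies $\langle TZ,g\rangle\ge\|TZ\|^2/2$. Therefore
$$\|g\|\ge\tfrac12\|TZ\|\ge\tfrac12\sqrt{c_1n\tau}\ge cA^{-3/(2D)}R.$$
Choose $A$ and $n_0$ large in terms of $\delta$, and apply (1). ∎

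## B Proof for SLT Existence in Fixed Dimension

We cancel the locked neurons greedily within small cells and pass each remainder to a larger cell.

Fix $t\ge2$, and write $\|\cdot\|_t$ for the $L^t$ norm over the randomness. Constants may now also depend on $t$ and $f$. We use two standard moment bounds:

- **(K)** If the joint law of real variables $Y_i$ is unchanged by negating any one of them, then $\|\sum Y_i\|_t\le C_t(\sum\|Y_i\|_t^2)^{1/2}$. This follows from the inequalities of Khintchine and Minkowski.
- **(R)** A sum of $n$ independent symmetric variables, each bounded by one and nonzero with probability at most $\pi$, has $L^t$ norm at most $C_t(1+\sqrt{n\pi})$. This follows from Rosenthal's inequality.

### B.1 A Greedy Vector Subset Sum

Fix $0\le m<d$. Let $b\in[-1,1]$ be symmetric, with density at least $1/4$ on $[-1/2,1/2]$. Let $y$ be independent of $b$ and uniform on $[-1,1]^m$, and put $\xi=b(1,y)$.

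The *greedy rule* starts from $z^{\mathrm{in}}\in\mathbb R^{m+1}$ and scans $N$ copies of $\xi$. It accepts a copy, replacing the current vector $z$ by $z+\xi$, if
$$|z+\xi|_\infty\le|z|_\infty-|b|/2.$$
Call the final vector $z^{\mathrm{out}}$. The rule commutes with negating all vectors, and
$$|z^{\mathrm{out}}|_\infty\le|z^{\mathrm{in}}|_\infty,\qquad\sum_{\text{accepted}}|b|\le2|z^{\mathrm{in}}|_\infty.\tag{2}$$

**Lemma B.1 (Greedy Remainder).** Suppose that $N$ is binomial with mean $\mu>0$ and that, given $(N,z^{\mathrm{in}})$, the scanned vectors are independent copies of $\xi$. Then
$$\big\||z^{\mathrm{out}}|_\infty\big\|_t\le\frac C\mu+\frac{C\big(1+\||z^{\mathrm{in}}|_\infty\|_{10t}\big)^{10}}{\mu^9}.$$

*Proof.* At the current $z$, put $\omega=\min\{|z|_\infty,1\}$. Call a step *good* if $|b|\in[\omega/4,\omega/2]$, all $|y_l|\ge1/2$, and each coordinate of $\xi$ has sign opposite to that of $z$. Zeros of $z$ count as positive. A step is good with probability at least $c\omega$. In a good step,
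$$|z_l+\xi_l|\le\max\{|z_l|-|b|/2,\ |b|\}\le|z|_\infty-|b|/2$$
for every $l$. The vector is therefore accepted, and the norm drops by at least $\omega/8$.

First fix $N\ge1$ and $z^{\mathrm{in}}$ with $|z^{\mathrm{in}}|_\infty\le c_2N$, where $c_2$ is a small constant. At most $8c_2N$ good steps bring the norm to one or below. By Chernoff's bound, this takes more than $N/2$ steps with probability at most $Ce^{-cN}$.

For $h\ge0$, eight good steps suffice to leave the band $(2^{-h-1},2^{-h}]$. The time spent in this band thus exceeds $\ell$ with probability at most $C\exp(-c\ell2^{-h})$. Given $k\ge0$ with $2^k\le N$, allot time $N2^{-(k-h)/2}/5$ to each band $h<k$. These times sum to less than $N/2$, so
$$\mathbb P\big(|z^{\mathrm{out}}|_\infty>2^{-k}\big)\le Ce^{-cN}+C\sum_{h<k}e^{-cN2^{-k}2^{(k-h)/2}}\le Ce^{-cN2^{-k}}.$$
Together with $|z^{\mathrm{out}}|_\infty\le c_2N$, this bounds the conditional $L^t$ norm by $C/N$.

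Now remove the conditioning. The event $\{N\ge\mu/2,\ |z^{\mathrm{in}}|_\infty\le c_2\mu/2\}$ contributes at most $C/\mu$. Elsewhere we use (2). The event $|z^{\mathrm{in}}|_\infty>c_2\mu/2$ contributes at most $C\||z^{\mathrm{in}}|_\infty\|_{10t}^{10}/\mu^9$. By Cauchy–Schwarz and Chernoff, the event $N<\mu/2$ contributes at most $\||z^{\mathrm{in}}|_\infty\|_{2t}\,e^{-\mu/(16t)}$, which is also within the stated bound. ∎

### B.2 Proof of Theorem 3.2

We construct a subnetwork $g$ such that
$$\sup_{|x|\le1}\|g(x)-f(x)\|_t\le CR,\tag{3}$$
with an extra factor $\log^3n$ when $d=2$.

Retain all free input weights. If $s^2n<1$, zero all free output weights; then (3) follows from (R). Assume from now on that $M=s^2n\ge1$, and put $\Lambda=1/s=\sqrt{n/M}\ge1$.

**Step 1: Groups.** Group the neurons by their set $S$ of unpruned input coordinates. The probability of each group depends only on $p,d,S$. Ignore $S=\emptyset$ and groups of probability zero. We make the group with full support approximate $f$, and every other group approximate zero.

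Fix a group, work in $\mathbb R^S$, and let $m=|S|-1$. A retained neuron computes $b_j\sigma(u_j\cdot x)$, where
$$u_j=\tilde w_j/|\tilde w_j|_\infty,\qquad b_j=a_j|\tilde w_j|_\infty.$$
The direction $u_j$ is uniform on the boundary of the cube and independent of $b_j$. The variable $b_j$ is symmetric, and its density on $[-1/2,1/2]$ is at least $\frac12\mathbb P(|\tilde w_j|_\infty\ge1/2)\ge1/4$.

Call neurons with locked output weight *loads*, and those with free output weight *candidates*. In the full group, also write $-f$ as a sum of $k_f$ terms $b\,\sigma(u\cdot x)$ with $|u|_\infty=1$, and count these as deterministic loads. Our task is to make the sum of the loads and the accepted candidates small. Assume $m\ge1$ until Step 5.

**Step 2: Cells and the mask.** Let $B\ge2$ be a constant integer, chosen below. Let $I\ge0$ be the least integer with $B^{Im}\ge M$. At level $i=0,\dots,I$, divide each face into cubes of half-side $r_i=B^{i-I}$. A cell of positive level has $B^m$ children, and the cells of level $I$ are the faces. Assign each target direction to one level-zero cell containing it, and to the ancestors of that cell.

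Write a cell as $Q=\{u_Q+r_iy:y\in[-1,1]^m\}$, with $y$ in the coordinates parallel to its face. Each $v\in\mathbb R^S$ is uniquely $z_0u_Q+r_iz'$ with $z'$ parallel to the face. Define
$$|v|_Q=|(z_0,z')|_\infty.$$
The unit ball of this norm is the convex hull of $Q\cup(-Q)$. Hence $|v|_Q\le|v|_{Q'}$ for every child $Q'$ of $Q$, and $|bu|_Q=|b|$ for $u\in Q$. Also,
$$|v\cdot x|\le Cr_i|v|_Q\quad\text{if }|x|\le1\text{ and }x^\perp\text{ meets }Q.\tag{4}$$

Independently give each candidate the label $i\in\{0,\dots,I\}$ with probability $1/(2(i+1)^2)$, and discard it with the remaining probability. A candidate with label $i$ belongs to the level-$i$ cell containing its direction. The number belonging to such a cell is binomial with mean
$$\mu_i\asymp\frac{sn\,r_i^m}{(i+1)^2}\asymp\frac{\Lambda B^{im}}{(i+1)^2}.$$

Process the levels in increasing order. At level zero, let $v_Q^{\mathrm{in}}$ be the sum of $bu$ over the loads in $Q$. At higher levels, let it be the sum of $v_{Q'}^{\mathrm{out}}$ over the children of $Q$. In the coordinates $(z_0,z')$, run the greedy rule from $v_Q^{\mathrm{in}}$ on the vectors $b_ju_j$ of the candidates of $Q$, in index order. Call the result $v_Q^{\mathrm{out}}$. The mask retains exactly the accepted candidates.

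Given which neurons are candidates of $Q$, their coordinates are independent copies of $b(1,y)$. They are also independent of $v_Q^{\mathrm{in}}$, which involves only other neurons. So Lemma B.1 applies in each cell.

The construction has a *sign symmetry*. Let $Q$ be a level-$i$ cell with no target direction. Negate $b_j$ for its loads and for all candidates inside it with label at most $i$. This preserves the joint law and all decisions up to level $i$. It negates every vector computed inside $Q$ and changes nothing in the other cells of level $i$.

**Step 3: Remainders.** Let $A_i$ be the maximum of $\||v_Q^{\mathrm{in}}|_Q\|_{10t}$ over cells of level $i$. A neuron falls in a given level-zero cell with probability at most $1/M$, so (R) gives $A_0\le C\Lambda$.

For $i\ge1$, apply (K) coordinatewise to the children with no target direction, and the triangle inequality to the others. With (2) and $|v|_Q\le|v|_{Q'}$, this yields
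$$A_i\le(C_{d,t}B^{m/2}+k_f)A_{i-1},$$
where $C_{d,t}$ does not depend on $B$. Choose $B$ so that the factor is at most $B^{2m/3}$. Then $A_i\le C\Lambda B^{2im/3}$, and Lemma B.1 gives
$$\big\||v_Q^{\mathrm{out}}|_Q\big\|_t\le\frac{C(i+1)^2}{\Lambda B^{im}}+C\Lambda(i+1)^{18}B^{-7im/3}\le C\theta_i,\tag{5}$$
where $\theta_i=\Lambda(i+1)^2B^{-im}$.

**Step 4: The error at a point.** Fix $x\in\mathbb R^S$ with $0<|x|\le1$, and put $\chi(u)=\mathbf 1[u\cdot x>0]$. The *items* of a cell $Q$ are the following pairs $(u,v)$:

- $(u_j,b_ju_j)$ for each candidate accepted at $Q$;
- $(u,bu)$ for each load in $Q$, if $Q$ has level zero;
- $(u_{Q'},v_{Q'}^{\mathrm{out}})$ for each child $Q'$, if $Q$ has positive level.

Their second components sum to $v_Q^{\mathrm{out}}$. Define
$$E_Q=\sum_{\text{items }(u,v)}\big(\chi(u)-\chi(u_Q)\big)\,v\cdot x.$$
Since $b\,\sigma(u\cdot x)=\chi(u)\,bu\cdot x$, telescoping shows that the error of the group at $x$ is
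$$\sum_{\text{all cells }Q}E_Q+\sum_{\text{faces }Q}\chi(u_Q)\,v_Q^{\mathrm{out}}\cdot x.\tag{6}$$

The term $E_Q$ vanishes unless $x^\perp$ meets $Q$. This happens for at most $Cr_i^{1-m}$ cells of level $i$. For these cells we claim that $\|E_Q\|_t\le Cr_i\theta_i$.

For $i\ge1$, (2) and (4) give $|E_Q|\le Cr_i\sum_{Q'}|v_{Q'}^{\mathrm{out}}|_{Q'}$, and (5) applies. For $i=0$, the accepted candidates contribute at most $Cr_0|v_Q^{\mathrm{in}}|_Q$, whose $L^t$ norm is at most $Cr_0\Lambda$. The loads contribute at most $Cr_0\Lambda$ in $L^t$, by (4) and (R). This proves the claim.

By the sign symmetry, (K) applies to the $E_Q$ of level $i$, apart from at most $k_f$ cells. Therefore
$$\Big\|\sum_{Q\text{ of level }i}E_Q\Big\|_t\le Cr_i^{(3-m)/2}\theta_i\le C\sqrt n\,M^{-3/(2m)}(i+1)^2B^{-3i(m-1)/2}.$$
Since $r_I=1$, (5) shows that the last sum in (6) obeys the same bound with $i=I$.

Summing over the levels, the error of the group is at most $C\sqrt nM^{-3/(2m)}$ if $m\ge2$. It is at most $C\sqrt nM^{-3/2}\log^3(2M)$ if $m=1$.

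**Step 5: Conclusion.** If $m=0$, there are only two directions. Run the greedy rule once for each, using all of its candidates. Here $\mu\asymp sn=\sqrt{nM}$, and the input has $L^{10t}$ norm at most $C\sqrt n$. Since $M\le n$, Lemma B.1 bounds the error by
$$C(nM)^{-1/2}+C\sqrt nM^{-9/2}\le C\sqrt nM^{-3/2}.$$
Adding the at most $2^d$ groups proves (3).

Taking $t=2$ and integrating against $\nu$, using homogeneity and bounded support, gives the first assertion of the theorem.

For the second, note that $g-f$ is $Cn$-Lipschitz and that $R\ge1/n$. The unit ball has an $n^{-2}$-net of size at most $Cn^{2d}$. Hence
$$\mathbb E\sup_{|x|\le1}|g(x)-f(x)|\le Cn^{2d/t}R\log^3n+C/n.$$
Choose $t>\max\{2,2d/\eta\}$. ∎

## C Proofs for High Dimension

Put $\lambda=d/\log n$, so that $\kappa=\log n/\log\lambda$. By taking $c_0$ small, we may assume that $\lambda$, $d$ and $n$ exceed any required constant. Then $1\le\kappa\le\log n$.

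Let $\sigma=\sum_k\hat\sigma_kh_k$ be the expansion in orthonormal Hermite polynomials. We use the following standard facts (see Daniely et al., 2016). We have $\hat\sigma_k^2\asymp k^{-5/2}$ for even $k\ge2$, and $\hat\sigma_k=0$ for odd $k\ge3$. For unit vectors $u_j$, the degree-$k$ component of $\sum_jb_j\sigma(u_j\cdot x)$ has squared norm $\hat\sigma_k^2\|\sum_jb_ju_j^{\otimes k}\|^2$.

### C.1 Lower Bounds

The free weights can make distinct neurons strongly correlated, so the usual near-orthogonality of random directions is unavailable. We instead test against the part of each tensor power that has many locked factors.

**Lemma C.1 (Locked Coordinates Prevent Cancellation).** With probability at least $1-2/n^2$, the following holds for all values in $[-1,1]$ of the free input weights. Every neuron has $|\tilde w_j|^2\ge q^2d/6$, and the directions $u_j=\tilde w_j/|\tilde w_j|$ satisfy
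$$\Big\|\sum_jb_ju_j^{\otimes k}\Big\|^2\ge\frac1{20n}\Big(\sum_j|b_j|\Big)^2\qquad\text{for all }b\in\mathbb R^n\text{ and }k\ge C\kappa.$$

*Proof.* Write $\tilde w_j=\xi_j+\zeta_j$, with $\xi_j$ supported on the locked coordinates and $\zeta_j$ on the free ones. Let $S_{ij}$ be the set of coordinates locked in both neurons $i$ and $j$, and put $\theta=q^2/6$. By Hoeffding's inequality, with probability at least $1-2/n^2$, all $i\ne j$ satisfy
$$|\xi_i\cdot\xi_j|\le\sqrt{8d\log n},\qquad\sum_{l\in S_{ij}}w_{jl}^2\ge\theta d.$$
The rest of the proof is deterministic. Note that $\theta d\le|\xi_j|^2\le|\tilde w_j|^2\le d$. Dot products and tensor pairings of complex vectors are taken bilinearly.

*Two consequences of this event.* The unit vectors $\hat\xi_j=\xi_j/|\xi_j|$ satisfy $|\hat\xi_i\cdot\hat\xi_j|\le\lambda^{-1/4}\le\theta/2$ for $i\neq j$. Let $h=\lceil4\kappa\rceil$ and $k_0=2h$. The Gram matrix of the tensors $\hat\xi_j^{\otimes h}$ has off-diagonal entries at most $1/n$ in absolute value, so its norm is at most two. Hence
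$$\sum_j|\hat\xi_j\cdot y|^{k_0}\le2\quad\text{for every unit }y\in\mathbb C^d.\tag{7}$$

For complex $z$ with $|z|=1$, define the unit vector $u_j(z)=(z\xi_j+\zeta_j)/|\tilde w_j|$. Then
$$|u_i(z)\cdot u_j(z')|\le\rho:=1-\theta/2\qquad(i\ne j,\ |z|=|z'|=1).\tag{8}$$
Indeed, the coordinates in $S_{ij}$ contribute at most $\theta/2$. Outside $S_{ij}$ both vectors have squared norm at most $1-\theta$, so the other coordinates contribute at most $1-\theta$.

*Test tensors.* Expand $u_j(z)^{\otimes k}=\sum_{r=0}^kz^rA_{j,r}$, and set
$$P_j=\sum_{r\ge k_0}A_{j,r}.$$
Since $\xi_j\perp\zeta_j$, the tensors $A_{j,0},\dots,A_{j,k}$ are orthogonal. Their squared norms are the probabilities of a binomial law with $k$ trials and success probability $|\xi_j|^2/|\tilde w_j|^2\ge\theta$. For $k\ge Ck_0$, Chebyshev's inequality therefore gives
$$\langle P_j,u_j^{\otimes k}\rangle=\|P_j\|^2\in[1/2,1].\tag{9}$$

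*Cross terms.* Fix $i$ and $y=u_i(z)$. For $j\ne i$, put $\alpha=\xi_j\cdot y/|\tilde w_j|$ and $\beta=\zeta_j\cdot y/|\tilde w_j|$. Maximizing (8) over $z'$ gives $|\alpha|+|\beta|\le\rho$. Since $\binom kr\le\binom k{k_0}\binom{k-k_0}{r-k_0}$ for $r\ge k_0$,
$$|\langle P_j,y^{\otimes k}\rangle|=\Big|\sum_{r\ge k_0}\binom kr\alpha^r\beta^{k-r}\Big|\le\binom k{k_0}|\hat\xi_j\cdot y|^{k_0}\rho^{k-k_0}.$$
Sum this over $j\ne i$ using (7). The tensor $A_{i,r}$ is the average of $z^{-r}u_i(z)^{\otimes k}$ over the unit circle, so
$$\sum_{r=0}^k\sum_{j\ne i}|\langle P_j,A_{i,r}\rangle|\le2(k+1)\binom k{k_0}\rho^{k-k_0}\le\frac14.\tag{10}$$
For the last inequality, write $k=\omega k_0$. The middle expression is at most $(4e\omega^2\rho^{\omega-1})^{k_0}$, which is at most $1/4$ once $\omega\ge C$.

Finally, let $W=\sum_j\mathrm{sign}(b_j)P_j$. By (9) and (10),
$$\Big\langle W,\sum_ib_iu_i^{\otimes k}\Big\rangle\ge\frac14\sum_i|b_i|,\qquad\|W\|^2\le\frac54n.$$
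Cauchy–Schwarz completes the proof. ∎

Apply the lemma with $b_j=\tilde a_j|\tilde w_j|$, and sum over the even degrees $k\ge C\kappa$. A linear function has no component in these degrees. On the event of the lemma, every linear $f$ and all real output weights therefore satisfy
$$\|g-f\|_{L^2(\nu)}\ge c\,\kappa^{-3/4}\sqrt{d/n}\,\sum_j|\tilde a_j|.\tag{11}$$

**Proof of Theorem 3.3, part 1.** By Hoeffding's inequality, the absolute values of the locked output weights sum to at least $qn/4$, except with probability $e^{-q^2n/8}\le n^{-2}$. Then (11) proves the claim for $f=0$, with failure probability at most $3/n^2$.

The proof of Lemma 3.1 also applies when the free weights range over $[-1,1]$. Use it with the target $\sqrt{nd}\,f$, halving $c_0$ so that width $2n$ is covered. Doubling $n$ changes $\kappa$ by a bounded factor. The failure probability is at most $\sqrt3/(2n)<1/n$. ∎

**Proof of Theorem 3.4.** Since $d\le n$ and $\kappa\ge1$, we may assume that $\|g-x_1\|\le1/2$. Then
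$$\tfrac12\le\langle g,x_1\rangle=\tfrac12\sum_j\tilde a_j\tilde w_{j1}\le\tfrac12\sum_j|\tilde a_j|.$$
The claim follows from (11). ∎

### C.2 Proof of Theorem 3.3, Part 2

Retain all free input weights, and put $\phi_j=a_j\sigma_{\tilde w_j}/\sqrt d$. These are independent copies of a symmetric random element $\phi$ of $L^2(\nu)$ with $\|\phi\|\le1$.

Condition on the statuses of the output weights. Let $N$ be the number of free ones, and let $Z$ be the sum of the $\phi_j$ with locked output weight. Zeroing every free output weight gives expected normalized error at most two. This suffices when $N<sn/2$, an event of probability at most $e^{-sn/8}\le C\kappa^{-3/4}$. Assume now that $N\ge sn/2$.

**The part to be cancelled.** Let $k=\lfloor c_3\kappa\rfloor$ for a small absolute constant $c_3$. If $k=0$, the bound of two again suffices. Otherwise put $K=\binom{d+k}k\ge d$. Since $d/\kappa=\lambda\log\lambda$,
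$$\log K\le k\log\frac{2ed}k\le c_3\kappa\log\frac{2e\lambda\log\lambda}{c_3}\le\frac14\log n.$$

The polynomials of degree at most $k$ form a $K$-dimensional space, and $\phi$ is within squared distance $Ck^{-3/2}$ of it. Let $\Sigma=\mathbb E[\phi\otimes\phi]$, and let $\Pi$ project onto its top $K$ eigenvectors, omitting any with eigenvalue zero. This projection minimizes the expected squared residual among projections of rank at most $K$. Hence
$$\mathbb E\|Z-\Pi Z\|^2\le Cnk^{-3/2}.\tag{12}$$

**A sampling rule.** Given $Z$, define a function of the weights $(a,\tilde w)$ of a fresh neuron by
$$\gamma=\frac{18\sqrt{nd}}{1-p}\,a\,(v\cdot\tilde w)-\langle\Sigma^{-1}\Pi Z,\phi\rangle.$$
Symmetry gives $\mathbb E[(v\cdot\tilde w)\sigma(\tilde w\cdot x)]=(1-p)\,v\cdot x/6$, and $\mathbb Ea^2=1/3$. Thus
$$\mathbb E[\gamma\phi\mid Z]=\sqrt n\,f-\Pi Z.$$
Put $\Gamma=\mathbb E[\gamma^2\mid Z]$. Since $\mathbb E\langle\Sigma^{-1}\Pi Z,Z\rangle\le nK$,
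$$\mathbb E\Gamma\le Cn(d+K)\le Cn^{5/4}.$$

Retain each free output weight $a_j$ independently with probability $\min\{1,2\gamma_j^+/N\}$, where $\gamma_j$ is the value of $\gamma$ at neuron $j$. Let $V$ be the sum of the $\phi_j$ retained in this way.

Both $\gamma$ and $\phi$ change sign with $a$, so $\mathbb E[2\gamma^+\phi\mid Z]=\mathbb E[\gamma\phi\mid Z]$. Because $(y-1)^+\le y^2/4$, capping the probabilities at one moves the conditional mean of $V$ by at most $\Gamma/N$ in norm. The conditional variance of $V$ is at most the expected number of retained neurons, which is at most $2\sqrt\Gamma$. Therefore
$$\mathbb E\big\|V-(\sqrt n\,f-\Pi Z)\big\|\le\frac{\mathbb E\Gamma}N+\sqrt2\,(\mathbb E\Gamma)^{1/4}\le Cn^{5/16}.$$

The resulting subnetwork satisfies $g/\sqrt{nd}=(Z+V)/\sqrt n$. Combining the last bound with (12) gives
$$\mathbb E\,\overline{\mathrm{err}}_n(f)\le Ck^{-3/4}+Cn^{-3/16}\le C\kappa^{-3/4}.\qquad∎$$
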